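\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\dv}{div}

\title{Final Elo Ratings without Topology or Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives short proofs of the results of Hamilton, Kalenkova and Roughan on Elo ratings in intransitive games. First, we show that the final ratings depend on the schedule of games, by letting each player in turn be everybody else's only opponent. Second, we show that final ratings exist: start everyone at zero, and raise the ratings as far as possible without overrating anyone who has been raised. This argument uses no fixed-point theorem, no potential function and no connectivity assumption. Finally, we show that the ratings are unique exactly when the schedule is connected. The only computation needed is that games inside a group leave the group's total rating unchanged.
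\end{abstract}

\noindent\textbf{Keywords:} Elo rating system, Bradley--Terry model, intransitivity, Perron's method.

\section{Introduction}

In the Bradley--Terry model \cite{BT}, the chance that one player beats another is a function of the difference between their ratings. The \emph{Elo rating system} \cite{Elo} estimates these ratings by moving points from the loser of each game to the winner. Real games need not fit the model. No three numbers can express that Rock beats Scissors, Scissors beats Paper and Paper beats Rock.

Hamilton, Kalenkova and Roughan \cite{HKR} asked what Elo does in such games. They study \emph{final Elo scores}, the rating vectors at which no rating is expected to move. Their key theorem says that, unless the model holds exactly, the final score depends on how often each pair meets. It rests on a second theorem, which takes up most of their proof: there is exactly one final score if and only if the schedule is connected.

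We reprove both theorems, for an arbitrary sigmoid. The idea behind existence is that a group rated far above everyone else cannot expect to gain points. So if we keep promoting underrated players, we must run out of them before any reaches a suitably high ceiling.

The contributions of this paper are as follows.
\begin{itemize}
\item In Section~\ref{sec:dep} we prove dependence on the schedule \cite[Theorem~4.1]{HKR}, by reading final scores off the columns of the advantage matrix.
\item In Sections~\ref{sec:ex} and~\ref{sec:un} we prove existence and uniqueness \cite[Theorems~5.1 and~6.1]{HKR}. The existence proof is the main simplification. It also gives a sharp bound on the ratings.
\item In Section~\ref{sec:certain} we show that the same proof handles win probabilities equal to $0$ or $1$.
\end{itemize}

\section{Background and Related Work}

Balduzzi et al.\ \cite{Balduzzi} and Bertrand et al.\ \cite{Bertrand} examine the shortcomings of Elo in games that violate its model. Tang, Wang and Jin \cite{Tang} show that the schedule can spoil the Elo ranking even in games with a consistent ordering. In \cite{HKR}, dependence on the schedule is proved by summing along paths in spanning trees, existence by Brouwer's theorem on a large ball, and uniqueness by a study of tangent spaces.

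The simplest earlier route to existence and uniqueness that we know is variational. For the logistic sigmoid, final scores solve the likelihood equations treated by Zermelo \cite{Zermelo} and Ford \cite{Ford}; see also Jech \cite{Jech}, and \cite{OZ,Tang} for recent uses of the convex loss in the study of Elo. For other sigmoids one uses the potential of a nonlinear electrical network, in the manner of Duffin \cite{Duffin} and Birkhoff and Diaz \cite{BD}. In the notation of the next section, this is
\[
\Phi(r)=\sum_{i<j}Q_{ij}\int_{A_{ij}}^{r_i-r_j}\big(\sigma(x)-P_{ij}\big)\,dx .
\]
One differentiates $\Phi$ to identify its critical points with final scores. One then checks that each integral grows at infinity, chains the resulting bounds along paths of the schedule to obtain a minimiser, and verifies strict convexity. That proof is already short. Ours dispenses with $\Phi$, and so with the derivative, the growth estimate, the paths and the convexity. We maximise the sum of the ratings over a closed subset of an explicit cube, and then compare signs.

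The ideas we use have a history in other subjects. Choosing a maximal subsolution is Perron's method \cite{Perron}. Monotone methods of this kind were applied to nonlinear networks by Birkhoff and Kellogg \cite{BK} and Rheinboldt \cite{Rheinboldt}. Berry \cite{Berry} combines truncation to a box, a gap argument and Brouwer's theorem to invert market shares. Our uniqueness proof is the standard discrete maximum principle; compare \cite{BGH}. Summing the equations over a group of players is also standard, as in \cite{WPY}. The stars of Section~\ref{sec:dep} are special cases of the trees in \cite{HKR}. What we contribute is the way these ideas are combined, chiefly in the proof of Theorem~\ref{thm:exist}.

\section{Mathematical Formulation}

\subsection{Terminology}

There are $m\ge2$ players, with ratings $r\in\R^m$. A \emph{sigmoid} is a continuous, strictly increasing bijection $\sigma:\R\to(0,1)$ with $\sigma(x)+\sigma(-x)=1$. The logistic function is the usual choice.

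The \emph{expected payoff matrix} $P$ lists the probabilities $P_{ij}$ that $i$ beats $j$, with $P_{ij}+P_{ji}=1$ for all $i,j$. The \emph{advantage matrix} $A$ has entries $A_{ij}=\sigma^{-1}(P_{ij})$ and is skew-symmetric. For $A$ to be defined, here as in \cite{HKR}, we need $0<P_{ij}<1$. We assume this until Section~\ref{sec:certain}. We write $\grad(r)_{ij}=r_i-r_j$, and call a matrix of this form a \emph{strongly transitive additive comparison matrix} (STACM).

The \emph{selection matrix} $Q$ lists the probabilities $Q_{ij}$ that the next game is between $i$ and $j$. It is symmetric and non-negative, with zero diagonal and $\sum_{i<j}Q_{ij}=1$. We call $Q$ \emph{connected} if the graph of its positive entries is connected. Equivalently, for every non-empty proper set $S$ of players, $Q_{ij}>0$ for some $i\in S$ and $j\notin S$.

\subsection{The Stability Equation}

After a game against $j$, Player $i$ gains $\eta\,(W-\sigma(r_i-r_j))$ points from $j$. Here $\eta>0$ is fixed, and $W$ is $1$ for a win and $0$ for a loss. The expected change in $r_i$ per step is therefore $\eta$ times the \emph{drift}
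\[
d_i(r)=\sum_j Q_{ij}\big(P_{ij}-\sigma(r_i-r_j)\big).
\]
We call Player $i$ \emph{underrated} if $d_i(r)>0$ and \emph{overrated} if $d_i(r)<0$. The \emph{stability equation} is $d(r)=0$. With $\dv$ for the vector of row means and $\odot$ for the entrywise product, it takes the form used in \cite{HKR}:
\begin{equation}\label{eq:stab}
\dv(Q\odot P)=\dv\big(Q\odot\sigma(\grad(r))\big).
\end{equation}
Adding a constant to all ratings does not affect the drift. Following \cite{HKR}, a \emph{final Elo score} is a solution of \eqref{eq:stab} that also satisfies the \emph{conservation equation} $\sum_i r_i=0$.

The summand in $d_i(r)$ changes sign when $i$ and $j$ are exchanged. So, for any set $S$ of players, the games inside $S$ cancel and
\begin{equation}\label{eq:cut}
\sum_{i\in S}d_i(r)=\sum_{i\in S,\ j\notin S}Q_{ij}\big(P_{ij}-\sigma(r_i-r_j)\big).
\end{equation}
In particular, the drifts of all $m$ players sum to zero.

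\section{Dependence on the Selection Matrix}\label{sec:dep}

We begin with the key theorem of \cite{HKR}. Its proof does not need the later sections.

\begin{theorem}\label{thm:dep}
If $A$ is not a STACM, then there are two connected selection matrices whose final Elo scores are unique and differ from each other.
\end{theorem}

\begin{proof}
Fix a player $k$, and let every game be between $k$ and a uniformly chosen opponent. A player $i\ne k$ meets only $k$, so $d_i(r)=0$ exactly when $r_i-r_k=A_{ik}$. These equations imply $d_k(r)=0$, since the drifts sum to zero. Hence this schedule has exactly one final score, the $k$th column of $A$ minus its mean. If every $k$ gave the same score $r$, then $A_{ik}=r_i-r_k$ for all $i$ and $k$, and $A$ would be a STACM.
\end{proof}

\section{Existence of Final Elo Ratings}\label{sec:ex}

We now turn to arbitrary schedules.

\begin{theorem}\label{thm:main}
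There is exactly one final Elo score if and only if $Q$ is connected.
\end{theorem}

We prove existence here, for every $Q$, and treat uniqueness in Section~\ref{sec:un}. Fix $c>0$ with $c\ge A_{ij}$ for all $i,j$, and put $L=(m-1)c$.

\begin{theorem}\label{thm:exist}
For every selection matrix, the stability equation has a solution in the cube $[0,L]^m$.
\end{theorem}

\begin{proof}
Call $r\in[0,L]^m$ \emph{modest} if every overrated player has rating $0$, that is, if $r_i\,d_i(r)\ge0$ for all $i$. The modest vectors form a compact set containing $0$. Choose one, $r$, with the largest sum of ratings.

Every underrated player then has rating $L$. Otherwise we could raise that player's rating slightly. The player would remain underrated and nobody else's drift would decrease, so we would have a modest vector with a larger sum.

Suppose that $d(r)\neq0$. The drifts sum to zero, so there is an overrated player, at $0$, and an underrated player, at $L=(m-1)c$. When the $m$ ratings are sorted, some two consecutive ones therefore differ by at least $c$. Let $S$ be the set of players above this gap. It contains an underrated player and no overrated one, so the left side of \eqref{eq:cut} is positive. But $r_i-r_j\ge c\ge A_{ij}$ for $i\in S$ and $j\notin S$, so no term on the right side is positive. This contradiction shows that $d(r)=0$.
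\end{proof}

Subtracting the mean from this solution gives a final Elo score.

When $A\ne0$ we may take $c=\max_{i,j}A_{ij}$. The ratings obtained then differ by at most $(m-1)\max_{i,j}A_{ij}$, whatever the schedule. This bound is attained when the pairs that meet form the path $1,2,\dots,m$ and every $A_{i,i+1}$ equals $c$.

\section{Uniqueness of the Solution}\label{sec:un}

It remains to decide when the right side of \eqref{eq:stab} determines $r$.

\begin{theorem}\label{thm:inj}
The map $g(r)=\dv\big(Q\odot\sigma(\grad(r))\big)$ is injective on the subspace $\sum_i r_i=0$ if and only if $Q$ is connected.
\end{theorem}

\begin{proof}
Suppose that $r\ne s$ both have sum zero and that $g(r)=g(s)$, or equivalently $d(r)=d(s)$. Let $S$ be the set of players for whom $r_i-s_i$ is largest. It is a proper subset, because $r-s$ is not constant. By \eqref{eq:cut},
\[
\sum_{i\in S,\ j\notin S}Q_{ij}\big(\sigma(r_i-r_j)-\sigma(s_i-s_j)\big)=0 .
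\]
In each term $r_i-r_j>s_i-s_j$. So all these $Q_{ij}$ vanish, and $Q$ is not connected.

Conversely, suppose that some non-empty proper set $S$ never plays its complement. Add $1$ to the ratings in $S$, and then subtract the mean from all ratings. This changes $r$ but not $g(r)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A final score exists by Theorem~\ref{thm:exist}. If $Q$ is connected, it is unique by Theorem~\ref{thm:inj}. If not, the shift just described produces a second one.
\end{proof}

\section{Games with Certain Victories}\label{sec:certain}

The main proofs are complete. We finish by applying them to payoff matrices with entries $0$ or $1$, for which there is no finite advantage matrix. Connectivity is then not enough: two players with $P_{12}=1$ have no final score. The right condition is the one that Zermelo \cite{Zermelo} and Ford \cite{Ford} found for the logistic sigmoid.

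\begin{theorem}\label{thm:ford}
Allow $P_{ij}\in[0,1]$. There is exactly one final Elo score if and only if every non-empty proper set $S$ sometimes loses to an outsider, that is, $Q_{ij}P_{ji}>0$ for some $i\in S$ and $j\notin S$.
\end{theorem}

\begin{proof}
Assume the condition. For each non-empty proper $S$, as $c\to\infty$,
\[
\sum_{i\in S,\ j\notin S}Q_{ij}\big(P_{ij}-\sigma(c)\big)\longrightarrow-\sum_{i\in S,\ j\notin S}Q_{ij}P_{ji}<0 .
\]
Choose $c>0$ so that these finitely many sums are negative. Then the right side of \eqref{eq:cut} is negative whenever $S$ is the set above a gap of at least $c$, and the proof of Theorem~\ref{thm:exist} gives a solution. The condition also makes $Q$ connected, so Theorem~\ref{thm:inj}, which does not involve $P$, gives uniqueness.

Now suppose that some non-empty proper $S$ never loses to an outsider. If $S$ plays any outsider, then \eqref{eq:cut} is positive for every $r$, so there is no solution. If it plays none, then shifting the ratings in $S$ shows that no final score is unique.
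\end{proof}

Wang, Pan and Yan \cite[Section~2]{WPY} note that this condition is necessary for their moment estimator to exist, and ask whether it is sufficient beyond the logistic case. Taking $Q$ proportional to the numbers of games played and $P$ to be the observed win rates shows that it is, for every sigmoid as defined above.

\section{Conclusion}

We have given elementary proofs that final Elo scores exist, that they are unique exactly for connected schedules, and that they depend on the schedule whenever the advantage matrix is not a STACM. Existence and uniqueness both come from the bookkeeping identity \eqref{eq:cut}. For existence it is applied to the players above a gap, and for uniqueness to the players who gain most in passing from one solution to another. As in \cite{HKR}, these results concern the point of zero expected change, and make no claim about the limiting distribution of the random ratings.

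\end{document}
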